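\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vn}{\vec{n}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\bD}{\overline{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Continuum limit of hypergraph $p$-Laplacian equations\\ in domains with corners and edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the hypergraph $p$-Laplacian equation for semi-supervised learning on $n$ random points of a bounded domain $\Omega\subset\R^d$, with $p>d$ and a fixed set of labels. Shi showed that its solutions converge to the solution of a weighted $p$-Laplacian equation with a Neumann condition when $\partial\Omega$ is $C^1$ and the hyperedge radius $\varepsilon_n$ is, up to logarithms, much larger than $n^{-1/(2d)}$. We prove almost sure uniform convergence in every Lipschitz domain with semismooth boundary, for all radii $(\ln n/n)^{1/(d+2)}\ll\varepsilon_n\ll1$. This class contains the $C^1$ domains, the convex domains, and the Lipschitz domains that are polyhedral, piecewise $C^1$ or semialgebraic. Reentrant corners and edges are allowed, and labels may lie on the boundary. The main ingredient is a comparison principle for viscosity solutions of the Neumann problem in such domains.
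\end{abstract}

\section{Introduction}

In semi-supervised learning, values known on a small part $\cO$ of a data set $\Omega_n=\{x_i\}_{i=1}^n\subset\R^d$ have to be extended to the whole set. Harmonic extension on a neighborhood graph \cite{zhu} is the classical method, but it degenerates when $\cO$ is fixed and $n\to\infty$. For this reason one turns to $p$-Laplacians with $p>d$. The variational graph $p$-Laplacian was analyzed by Slep\v{c}ev and Thorpe \cite{st}. Calder \cite{calder} found the continuum limit of the game-theoretic $p$-Laplacian on the torus, and related operators with Dirichlet data on a boundary strip are studied in \cite{abp,hanliu}.

Hypergraph models replace pairs of vertices by larger groups \cite{hein}. Starting from a hypergraph energy, Shi and Burger \cite{sb} derived the equation
\begin{equation}\label{eq:sb}
 \sum_{e\ni x_i}\Big(\max_e u_n+\min_e u_n-2u_n(x_i)\Big)=0,\qquad x_i\in\Omega_n\setminus\cO,
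\end{equation}
where the sum runs over hyperedges. Shi \cite{shi} took the hyperedges to be balls of radius $\varepsilon_n$ and placed \eqref{eq:sb} in a family indexed by $p$, in which it corresponds to $p=d+4$. For independent samples with a positive $C^2$ density $\rho$ on a $C^1$ domain $\Omega$, interior labels $f$, and $p>d$, \cite[Theorem 5]{shi} states that $u_n$ converges uniformly, with probability one, to the solution of
\begin{equation}\label{eq:pde}
 \begin{cases}
 \dv(\rho^2|\nabla u|^{p-2}\nabla u)=0&\text{in }\Omega\setminus\cO,\\
 u=f&\text{on }\cO,\\
 \partial u/\partial\vn=0&\text{on }\partial\Omega\setminus\cO.
 \end{cases}
\end{equation}
The radii must tend to zero and satisfy
\begin{equation}\label{eq:old}
 \varepsilon_n\gg(\ln n)^{3/8}n^{-1/4}\quad(d=2),\qquad
 \varepsilon_n\gg(\ln n/n)^{1/(2d)}\quad(d\ge3).
\end{equation}

The assumption on the boundary excludes a cube, a simplex and an L-shaped region. Corners cause no trouble for variational models \cite{st}. Equation \eqref{eq:sb}, however, comes without a weak formulation, so its limit is identified through viscosity solutions, and this needs a comparison principle. The standard comparison theorems for Neumann conditions require a regular boundary \cite[Section 7]{cil}. The constructions of Dupuis and Ishii \cite{di} allow either a nonsmooth domain with a smooth oblique vector field, or an intersection of smooth domains. The normal field at a reentrant edge is of neither kind, and the gradient of the solution may be unbounded there.

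The purpose of this paper is to prove the continuum limit in domains with such singularities. We assume that $\Omega$ is Lipschitz and that $\vn(x)\cdot(x-z)=o(|x-z|)$ as $x\to z$, for each boundary point $z$. No uniformity in $z$ is required, and the singular points may be dense in $\partial\Omega$. At the same time we weaken \eqref{eq:old} to $\varepsilon_n\gg(\ln n/n)^{1/(d+2)}$. Up to logarithms, this lowers the required number of vertices in a hyperedge from $n^{1/2}$ to $n^{2/(d+2)}$. We also allow $C^1$ densities, measurable kernels, and labels anywhere in $\bO$.

The passage to the limit follows Barles and Souganidis \cite{bs}, and the power barrier at the labels is adapted from \cite{calder,shi}. Two parts of the argument are new. The first is the comparison principle. An obstacle problem replaces a viscosity subsolution by a function that is also a weak supersolution, and whose source is a measure on $\partial\Omega$. A blow-up argument shows that this measure is small relative to the local oscillation. A Rellich-type estimate, obtained by translations in the manner of Savar\'e \cite{savare}, then shows that it vanishes. The second is a one-sided consistency estimate that holds up to a Lipschitz boundary. Here the sampling errors of the maximum and the minimum cancel after summation over the hyperedges, which gives the exponent $d+2$ in every dimension.

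Section 2 gives the setting and the theorems. Consistency is proved in Section 3 and the comparison principle in Section 4. Section 5 contains a H\"older estimate at the labels and the proof of convergence, and Section 6 lists what remains open.

\section{Assumptions and the main result}

Let $d\ge2$ and $d<p<\infty$. Balls are open, and $B_r=B(0,r)$. An \emph{epigraph} is a set $\{(x',t)\in\R^{d-1}\times\R:t>\psi(x')\}$ with $\psi$ Lipschitz. Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Thus, near each boundary point and in suitable orthonormal coordinates, $\Omega$ coincides with an epigraph. The outward unit normal $\vn$ exists almost everywhere for the surface measure. In these coordinates $-e_d\cdot\vn\ge c_0$, with a constant $c_0=c_0(\Omega)>0$.

\begin{definition}\label{def:ss}
For $\delta,R>0$, let $S_{\delta,R}$ be the set of $z\in\partial\Omega$ such that
\[
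 |\vn(x)\cdot(x-z)|\le\delta|x-z|\quad\text{for a.e. }x\in\partial\Omega\cap B(z,R).
\]
The boundary $\partial\Omega$ is semismooth if $\partial\Omega=\bigcup_{R>0}S_{\delta,R}$ for every $\delta>0$.
\end{definition}

The sets $S_{\delta,R}$ are closed, and they increase as $R$ decreases. The name is borrowed from the semismooth functions of Mifflin \cite{mifflin}. Examples are given in Remark \ref{re:examples}.

Fix $N\ge1$ distinct points $\cO=\{x_i\}_{i=1}^N\subset\bO$ and labels $f:\cO\to\R$. Let $x_{N+1},x_{N+2},\dots$ be independent samples from a probability measure $\mu=\rho\,dx$ on $\Omega$, where $\rho$ is the restriction of a positive $C^1$ function on $\R^d$. Put $\Omega_n=\{x_i\}_{i=1}^n$. The kernel $\eta$ is a Borel function that lies between two positive constants on $[0,1)$ and vanishes on $[1,\infty)$. As in \cite{shi}, set
\[
 \sigma_{\eta,1}=\frac12\int_{B_1}\eta(|h|)(h\cdot e_1)^2dh,\qquad
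 \sigma_{\eta,2}=\frac12\int_{B_1}\eta(|h|)dh,\qquad
 k=\sqrt{\frac{(p-2)\sigma_{\eta,1}}{\sigma_{\eta,2}}}.
\]
Write $M^rw(x)$ and $M_rw(x)$ for the maximum and the minimum of $w$ over $\Omega_n\cap\overline B(x,r)$, and let
\[
 L_nw(x_i)=\frac1{2n\varepsilon_n^{d+2}}\sum_{j=1}^n\eta\Big(\frac{|x_j-x_i|}{\varepsilon_n}\Big)
 \Big(M^{k\varepsilon_n}w(x_j)+M_{k\varepsilon_n}w(x_j)-2w(x_i)\Big).
\]
This is the operator $L^{H_n}_{p,\varepsilon_n}$ of \cite{shi}. The hypergraph $p$-Laplacian equation is
\begin{equation}\label{eq:disc}
 L_nu_n=0\quad\text{on }\Omega_n\setminus\cO,\qquad u_n=f\quad\text{on }\cO.
\end{equation}
Uniqueness for \eqref{eq:disc} is discussed in \cite{sb,shi} and will not be needed.

Since $p>d$, functions in $W^{1,p}(\Omega)$ are continuous on $\bO$. By the solution $u$ of \eqref{eq:pde} we mean the unique minimizer of $\int_\Omega\rho^2|\nabla v|^pdx$ among $v\in W^{1,p}(\Omega)$ with $v=f$ on $\cO$. The viscosity formulation is as follows.

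\begin{definition}\label{def:visc}
A $C^2$ function $\varphi$ is a strict supersolution at $z\in\bO$ if $\dv(\rho^2|\nabla\varphi|^{p-2}\nabla\varphi)(z)<0$ and, when $z\in\partial\Omega$, there is $\theta>0$ such that $\nabla\varphi(z)\cdot\vn\ge\theta$ a.e. on $\partial\Omega$ near $z$.

An upper semicontinuous function $w:\bO\to\R$ is a viscosity subsolution on a subset of $\bO$ if, for $z$ in that subset and $\varphi$ a strict supersolution at $z$, the function $w-\varphi$ never has a local maximum at $z$ relative to $\bO$. We call $w$ a viscosity supersolution if $-w$ is a viscosity subsolution.
\end{definition}

As $p>2$, a strict supersolution at $z$ has $\nabla\varphi(z)\ne0$. In a $C^1$ domain, Definition \ref{def:visc} agrees with the definition in \cite{shi}. At a corner it only involves test functions whose gradient points outward for all nearby normals at once. These test functions still determine the solution.

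\begin{theorem}\label{th:comparison}
Let $p>d$ and let $\partial\Omega$ be semismooth. Let $w_1$ be a viscosity subsolution and $w_2$ a viscosity supersolution on $\bO\setminus\cO$, with $w_1\le f\le w_2$ on $\cO$. Then $w_1\le u\le w_2$ on $\bO$. Moreover, $u$ is a viscosity solution of \eqref{eq:pde}, and hence the only one.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $p>d\ge2$, let $\Omega$ be a bounded connected Lipschitz domain with semismooth boundary, and assume that
\begin{equation}\label{eq:scale}
 \varepsilon_n\to0,\qquad \frac{n\varepsilon_n^{d+2}}{\ln n}\to\infty.
\end{equation}
Then, with probability one, equation \eqref{eq:disc} is solvable for all large $n$, and its solutions satisfy
\[
 \lim_{n\to\infty}\max_{\Omega_n}|u_n-u|=0,
\]
where $u$ is the solution of \eqref{eq:pde}.
\end{theorem}

The lower bound in \eqref{eq:scale} is strictly weaker than \eqref{eq:old} in every dimension $d\ge2$. By the first remark below, Theorem \ref{th:main} therefore contains \cite[Theorem 5]{shi}.

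\begin{remark}\label{re:examples}
In terms of a local graph function $\psi$, semismoothness says that for every $z'$,
\begin{equation}\label{eq:sspsi}
 \psi(x')-\psi(z')-\nabla\psi(x')\cdot(x'-z')=o(|x'-z'|)
\end{equation}
as $x'\to z'$ outside a null set. This condition is linear in $\psi$ and holds for $C^1$ functions. It also holds in the following cases.
\begin{itemize}
\item $\psi$ is convex. Then $\nabla\psi(x')\cdot(x'-z')$ lies between $\psi(x')-\psi(z')$ and $\psi(2x'-z')-\psi(x')$. Both equal the directional derivative $\psi'(z';x'-z')$ up to $o(|x'-z'|)$.
\item $\psi$ is Lipschitz and agrees at each point with one of finitely many Lipschitz functions $\psi_l$ satisfying \eqref{eq:sspsi}. Near $z'$ only those with $\psi_l(z')=\psi(z')$ occur, and $\nabla\psi=\nabla\psi_l$ a.e. on $\{\psi=\psi_l\}$. This covers Lipschitz polyhedra and piecewise $C^1$ graphs.
\item $\psi$ is Lipschitz and semialgebraic. Then \eqref{eq:sspsi} follows from the theorem of \cite{bdl} that such functions are semismooth.
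\end{itemize}
\end{remark}

\begin{remark}\label{re:counter}
The core of Theorem \ref{th:comparison} is a local statement: a weak supersolution that is a viscosity subsolution is a weak solution (Proposition \ref{pr:key}). It is false for general Lipschitz boundaries. Take $d=2$ and $\psi'=\pm1$, with each value taken on a set of positive measure in every interval. The function $v(s,t)=s-t$ has $\partial v/\partial\vn=(\psi'+1)/\sqrt2$. For constant $\rho$ it is thus a weak supersolution in the epigraph, but not a weak solution. A strict supersolution $\varphi$ at a boundary point $z$ satisfies $\nabla\varphi(z)\cdot(1,1)<0$. The ray from $z$ in the direction $(1,1)$ stays in the closed epigraph, and $v-\varphi$ initially increases along it. Hence $v$ is a viscosity subsolution.
\end{remark}

\section{Consistency for the hypergraph $p$-Laplacian operator}

This section uses \eqref{eq:scale} and the Lipschitz property of $\Omega$, but not semismoothness. Where $\nabla\varphi\ne0$, let $\Delta_\infty\varphi=|\nabla\varphi|^{-2}\nabla\varphi\cdot\nabla^2\varphi\nabla\varphi$ and
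\[
 L_p\varphi=\sigma_{\eta,1}\big(\rho\Delta\varphi+(p-2)\rho\Delta_\infty\varphi+2\nabla\rho\cdot\nabla\varphi\big)
 =\frac{\sigma_{\eta,1}}{\rho|\nabla\varphi|^{p-2}}\dv(\rho^2|\nabla\varphi|^{p-2}\nabla\varphi).
\]
Write $\varepsilon=\varepsilon_n$, $\lambda=n\varepsilon^d$ and $k_0=\min\{k,1\}/4$, and define $\tau$ by $\lambda\tau^{(d+1)/2}=(\ln n)^2$. Positive constants $c,C$ do not depend on $n$. For large $n$, \eqref{eq:scale} gives $\lambda\ge n^{2/(d+2)}$ and
\begin{equation}\label{eq:tau}
 \tau(\ln n)^2\le n^{-c},\qquad \sqrt{\ln n/\lambda}=o(\varepsilon).
\end{equation}

For a unit vector $e$ and $0<t\le k$, consider the cap
\[
 C_t(y,e)=\{z\in\overline B(y,k\varepsilon):e\cdot(z-y)\ge(k-t)\varepsilon\}.
\]
Its volume is comparable to $\varepsilon^dt^{(d+1)/2}$, so $n|C_\tau(y,e)|$ is comparable to $(\ln n)^2$. Expanding the square shows that
\begin{equation}\label{eq:cap}
 |z-y-k\varepsilon e|\le\varepsilon\sqrt{2kt}\qquad\text{for }z\in C_t(y,e).
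\end{equation}
The truncated depth of the largest empty cap is
\[
 G(y,e)=\int_0^\tau\chi_{\{C_t(y,e)\cap\Omega_n=\emptyset\}}\,dt.
\]
Call the pair $(x,e)$ \emph{regular} if $C_\tau(y,-e)\subset\Omega$ for all $y\in\bO\cap B(x,\varepsilon)$. Fix a deterministic $\varepsilon$-net $\mathcal E_n$ of the unit sphere with at most $C\varepsilon^{1-d}\le Cn$ elements.

\begin{lemma}\label{le:sample}
With probability one, the following statements hold for all large $n$. In (b) and (c), $N<i\le n$ is arbitrary and $h_j=(x_j-x_i)/\varepsilon$.
\begin{itemize}
\item[(a)] For every $x\in\bO$, the ball $B(x,k_0\varepsilon)$ contains at least $c\lambda$ points of $\Omega_n$, and $B(x,\varepsilon)$ contains at most $C\lambda$.
\item[(b)] For every monomial $P$ of degree at most two,
\[
 \Big|\frac1\lambda\sum_j\eta(|h_j|)P(h_j)-\int_{x_i+\varepsilon h\in\Omega}\eta(|h|)P(h)\rho(x_i+\varepsilon h)dh\Big|\le C\sqrt{\frac{\ln n}\lambda}.
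\]
\item[(c)] If $e\in\mathcal E_n$ and $(x_i,e)$ is regular, then $C_\tau(x_j,-e)$ meets $\Omega_n$ for every $x_j\in B(x_i,\varepsilon)$, and
\[
 Z:=\sum_j\eta(|h_j|)\big(G(x_j,-e)-G(x_j,e)\big)\le C\lambda\varepsilon\tau+2\sqrt\lambda.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma, it suffices to show that the failure probabilities are summable. Since $|\Omega\cap B(x,r)|\ge cr^d$ for $x\in\bO$ and small $r$, (a) follows from Chernoff's bound on a $k_0\varepsilon/2$-net of $\bO$. Given $x_i$, the sum in (b) consists of $N+1$ bounded terms and of independent bounded terms with variance at most $C\varepsilon^d$. Bernstein's inequality gives (b), with failure probability at most $n^{-4}$ for each $i$ and $P$ if $C$ is large. Given $x_j$, a cap $C_\tau(x_j,-e)$ contained in $\Omega$ is empty with probability at most $\exp(-c(\ln n)^2)$. This proves the first claim of (c).

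To bound $Z$, fix $i$ and $e$, and condition on a value of $x_i$ for which $(x_i,e)$ is regular. There remain $N+1$ fixed points and $n-N-1$ random ones.

We first estimate the mean. Condition also on a random point $x_j=y\in B(x_i,\varepsilon)$, and put $b_\pm=\mu(C_t(y,\pm e))$ and $n'=n-N-2$. The two caps have equal volume, $C_t(y,-e)\subset\Omega$, and $\rho$ is locally Lipschitz. Hence $b_+\le(1+C\varepsilon)b_-$, and
\[
 (1-b_-)^{n'}-(1-b_+)^{n'}\le C\varepsilon\,n'b_-(1-b_-)^{n'-1}\le C\varepsilon.
\]
Integrating in $t$, we find that $G(y,-e)-G(y,e)$ has conditional mean at most $C\varepsilon\tau$, unless $C_\tau(y,e)$ contains a fixed point. Since
\begin{equation}\label{eq:sym}
 z\in C_\tau(y,e)\iff y\in C_\tau(z,-e),
\end{equation}
the exceptional $y$ have probability at most $C(\ln n)^2/n$. The terms of $Z$ belonging to fixed points contribute at most $C\tau$. Thus
\begin{equation}\label{eq:mean}
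 \E Z\le C\lambda\varepsilon\tau+C\tau(\ln n)^2.
\end{equation}

For the fluctuation, let $Z_l$ be the value of $Z$ after the random point $x_l$ is deleted from the cloud. Let $Y_l(z)$ be one plus the number of remaining points in $C_\tau(z,e)\cup C_\tau(z,-e)$. By \eqref{eq:sym},
\[
 |Z-Z_l|\le C\tau\,\chi_{\{|x_l-x_i|\le(k+1)\varepsilon\}}Y_l(x_l).
\]
The function $Y_l$ is independent of $x_l$. Binomial moment bounds give $\|Y_l(z)\|_{L^q}\le C_q(\ln n)^2$ for every $z$ and $q\ge2$. Let $\mathcal F_l$ be generated by the points with index at most $l$, and let $d_l$ be the martingale differences of $Z$. As $Z_l$ does not depend on $x_l$,
\[
 d_l=\E[Z-Z_l\mid\mathcal F_l]-\E[Z-Z_l\mid\mathcal F_{l-1}].
\]
Integration in $x_l$, with the inequalities of Jensen and Minkowski, yields
\[
 \E|d_l|^q\le C_q\varepsilon^d(\tau\ln^2n)^q,\qquad
 \big\|\E[d_l^2\mid\mathcal F_{l-1}]\big\|_{L^{q/2}}\le C_q\varepsilon^d(\tau\ln^2n)^2.
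\]
The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{burkholder} now gives
\[
 \E|Z-\E Z|^q\le C_q\E\Big(\sum_l\E[d_l^2\mid\mathcal F_{l-1}]\Big)^{q/2}+C_q\sum_l\E|d_l|^q
 \le C_q\lambda^{q/2}(\tau\ln^2n)^q.
\]
By \eqref{eq:tau}, the event $Z-\E Z>\sqrt\lambda$ has probability at most $C_qn^{-cq}$. We take $q$ large, sum over the at most $Cn^2$ pairs $(i,e)$, and use \eqref{eq:mean}.
\end{proof}

The next estimate is one-sided, because the part of a hyperedge that is cut off by the boundary contributes with a favorable sign.

\begin{lemma}\label{le:consistency}
For every $\theta\in(0,1)$ there are a constant $C$ and a sequence $\omega_n\to0$ with the following property. Suppose that $n$ is large and that the conclusions of Lemma \ref{le:sample} hold. Let $x\in\Omega_n\setminus\cO$, $B^*=B(x,(k+2)\varepsilon)$ and $C\varepsilon\le\ell\le1$. Let $\varphi\in C^3(B^*)$ and $\xi=\nabla\varphi(x)$ satisfy
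\[
 |\xi|=1,\qquad |\nabla^2\varphi|\le\ell^{-1},\quad|\nabla^3\varphi|\le\ell^{-2}\ \text{ in }B^*,\qquad
 \xi\cdot\vn\ge\theta\ \text{ a.e. on }\partial\Omega\cap B^*.
\]
Then
\[
 L_n\varphi(x)\le L_p\varphi(x)+\frac1\ell\Big(\omega_n+\frac{C\varepsilon}\ell\Big).
\]
\end{lemma}

\begin{proof}
Choose $e\in\mathcal E_n$ with $|e-\xi|\le\varepsilon$. We first check that $(x,e)$ is regular. If $|h/|h|-\xi|<\theta$, then $h\cdot\vn\ge0$ a.e. on $\partial\Omega\cap B^*$, so $h\cdot\nabla\chi_\Omega\le0$ in $B^*$ as a distribution. Hence $y-h\in\bO$ whenever $y\in\bO\cap B^*$ and $y-h\in B^*$. These $h$ form an open set and $\Omega$ is the interior of $\bO$, so in fact $y-h\in\Omega$. Regularity follows from \eqref{eq:cap}, since $\tau\to0$.

Let $y=x+\varepsilon h\in\Omega_n\cap B(x,\varepsilon)$. Suppose that $z\in\overline B(y,k\varepsilon)$ and $\pm e\cdot(z-y)=(k-t)\varepsilon$. We have $|\nabla\varphi-e|\le C\varepsilon/\ell$ in $B^*$, so \eqref{eq:cap} gives
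\begin{equation}\label{eq:pole}
 |\varphi(z)-\varphi(y\pm k\varepsilon e)\pm\varepsilon t|\le C\varepsilon^2\ell^{-1}\sqrt t.
\end{equation}
Put $R=\ell^{-1}(\sqrt\tau+\varepsilon/\ell)$. From $\sqrt t\le\sqrt\tau+\sqrt{(t-\tau)_+}$ and Young's inequality,
\[
 -\varepsilon t+C\varepsilon^2\ell^{-1}\sqrt t\le-\varepsilon\min\{t,\tau\}+C\varepsilon^2R.
\]
With the upper sign in \eqref{eq:pole}, every data point $z$ has $\min\{t,\tau\}\ge G(y,e)$. With the lower sign, Lemma \ref{le:sample}(c) provides a data point with $t=G(y,-e)\le\tau$. Therefore
\begin{align*}
 M^{k\varepsilon}\varphi(y)&\le\varphi(y+k\varepsilon e)-\varepsilon G(y,e)+C\varepsilon^2R,\\
 M_{k\varepsilon}\varphi(y)&\le\varphi(y-k\varepsilon e)+\varepsilon G(y,-e)+C\varepsilon^2R.
\end{align*}
We add these inequalities, expand $\varphi$ at $x$, and sum over $y$. With
\[
 Q(h)=\frac{\xi\cdot h}\varepsilon+\frac12h\cdot\nabla^2\varphi(x)h+\frac{k^2}2\Delta_\infty\varphi(x),
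 \qquad F=\{h\in B_1:x+\varepsilon h\notin\Omega\},
\]
Lemma \ref{le:sample} and \eqref{eq:tau} yield
\[
 L_n\varphi(x)\le\frac1\lambda\sum_j\eta(|h_j|)Q(h_j)+\frac Z{2\lambda\varepsilon}+CR
 \le\int_{B_1\setminus F}\eta(|h|)Q(h)\rho(x+\varepsilon h)dh+o(1)+CR.
\]
Here and below, $o(1)$ is uniform in $x,\varphi,\ell$. By symmetry, the uniform continuity of $\nabla\rho$ near $\bO$, and the definition of $k$, the same integral over all of $B_1$ equals $L_p\varphi(x)+o(1)+O(\varepsilon/\ell)$. It remains to show that the integral over $F$ is nonnegative.

The function $\Theta(h)=\int_{|h|}^1s\eta(s)ds$ vanishes on $\partial B_1$ and satisfies $\nabla\Theta=-\eta(|h|)h$ and $\Theta\ge c(1-|h|)$. The outer normal of $F$ inside $B_1$ is $-\vn$. By the divergence theorem,
\begin{equation}\label{eq:gain}
 \int_F\eta(|h|)\,\xi\cdot h\,dh=\int_{\partial F\cap B_1}\Theta\,\xi\cdot\vn\,d\mathcal H^{d-1}
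 \ge c\theta\int_{\partial F\cap B_1}(1-|h|)\,d\mathcal H^{d-1}.
\end{equation}
We use the weighted Poincar\'e inequality (cf.\ \cite{boas})
\[
 \inf_{b\in\R}\int_{B_1}|g-b|\le C\int_{B_1}(1-|h|)|\nabla g|,\qquad g\in BV(B_1).
\]
For smooth $g$ it follows by integrating $|g(h)-g(h/2)|\le\int_{1/2}^1|\nabla g(sh)|ds$ and applying the usual Poincar\'e inequality in $B_{1/2}$. The general case follows by approximation. Taking $g=\chi_F$ and using $|B_1\setminus F|\ge c$, we see that \eqref{eq:gain} is at least $c\theta|F|$. Consequently
\[
 \int_F\eta(|h|)Q(h)\rho(x+\varepsilon h)dh\ge\Big(\frac{c\theta}\varepsilon-\frac C\ell\Big)|F|\ge0
\]
when $\ell/\varepsilon$ is large enough.
\end{proof}

\section{Comparison principle for the continuum equation}

\subsection{Weak supersolutions}

Let $A(\xi)=|\xi|^{p-2}\xi$ and $\Delta_p\varphi=\dv A(\nabla\varphi)$. Since $p>2$,
\begin{equation}\label{eq:mono}
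 (A(\xi)-A(\xi'))\cdot(\xi-\xi')\ge c|\xi-\xi'|^p.
\end{equation}
Let $D$ be $\Omega$ or an epigraph, let $U\subset\R^d$ be open, and let $a$ be a positive $C^1$ weight. Suppose that $v\in W^{1,p}(D\cap U')$ for every open $U'\Subset U$. We say that $v$ has \emph{source} $\nu$ on $\bD\cap U$ if $\nu$ is a Radon measure on that set and
\begin{equation}\label{eq:weak}
 \int_DaA(\nabla v)\cdot\nabla\phi\,dx=\int\phi\,d\nu\qquad\text{for all }\phi\in C_c^\infty(U).
\end{equation}
The test functions need not vanish on $\partial D$, so $\nu$ includes the boundary flux. As $p>d$, the identity extends to all $\phi\in W^{1,p}(D)$ that vanish outside a compact subset of $U$. We call $v$ a \emph{weak supersolution} if $\nu\ge0$ and a \emph{weak solution} if $\nu=0$. Definition \ref{def:visc} is used with $(D,a)$ in place of $(\Omega,\rho^2)$. Extrema and oscillations are always taken within $\bD$.

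We recall four standard facts; see \cite{hkm} for the interior theory. In an epigraph, Morrey's inequality reads
\begin{equation}\label{eq:morrey}
 \osc_{B(z,r)}v\le Cr^{1-d/p}\|\nabla v\|_{L^p(D\cap B(z,Cr))},\qquad z\in\bD,
\end{equation}
where $C$ depends only on $d$, $p$ and the Lipschitz constant.

\begin{itemize}
\item[(W1)] \emph{Comparison.} Let $v_1,v_2$ have sources $\nu_1\le\nu_2$ on $\bD\cap U\ne\bD$. If $\{v_1>v_2\}\Subset U$, then this set is empty. To see this, test with $(v_1-v_2)_+$ and use \eqref{eq:mono}.

\item[(W2)] \emph{Minima.} If the sources of $v_1,v_2$ are at least $\nu_0\ge0$, so is that of $\min\{v_1,v_2\}$. Indeed, let $\chi=\min\{1,(v_2-v_1)_+/t\}$ and $\phi\ge0$. Test the two equations with $\phi\chi$ and $\phi(1-\chi)$ and add. The term containing $\nabla\chi$ is nonpositive; drop it and let $t\downarrow0$.

\item[(W3)] \emph{Harnack inequality.} Let $D$ be an epigraph, $0\in\partial D$ and $a=1$. A positive weak supersolution on $\bD\cap B_{Cr}$ satisfies $\sup_{B_r}v\le C\inf_{B_r}v$. For this, test with $\zeta^pv^{1-p}$, where $\zeta$ is a cutoff, and apply \eqref{eq:morrey} to $\ln v$.

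\item[(W4)] \emph{Compactness.} Let $D_i$ be epigraphs with a common Lipschitz constant and $0\in\partial D_i$, and let $a_i\to1$ uniformly on $B_R$. Let $v_i$ be uniformly bounded weak supersolutions on $\bD_i\cap B_R$, with sources $\nu_i$. Along a subsequence, the graphs converge locally uniformly to that of an epigraph $D$, and $v_i(y_i)\to v(y)$ whenever $\bD_i\ni y_i\to y\in B_R$. Moreover, $\nabla v_i\to\nabla v$ in $L^p_{\rm loc}(D\cap B_R)$, and $\nu_i$ converges weakly to the source of $v$ on $\bD\cap B_R$.
\end{itemize}
For (W4), testing with $\zeta^p(\sup v_i-v_i)$ and then with $\zeta$ bounds $\|\nabla v_i\|_{L^p(D_i\cap B_r)}$ and $\nu_i(B_r)$ for each $r<R$. Equicontinuity follows from \eqref{eq:morrey}. Testing with $\zeta(v_i-v)$, where $0\le\zeta\in C_c^\infty(D\cap B_R)$, and using \eqref{eq:mono} gives the convergence of the gradients. The fields $A(\nabla v_i)\chi_{D_i}$ are locally bounded in $L^{p/(p-1)}(B_R)$. They are thus uniformly integrable near $\partial D$, and \eqref{eq:weak} passes to the limit.

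In the interior, the next lemma is a form of the known equivalence of weak and viscosity solutions \cite{jlm,calder}. The proof of (ii) follows Julin and Juutinen \cite{jj}.

\begin{lemma}\label{le:interior}
(i) A weak solution on $\bD\cap U$ is a viscosity subsolution there.

(ii) If a weak supersolution is a viscosity subsolution in $D\cap U$, then its source vanishes in $D\cap U$.
\end{lemma}

\begin{proof}
(i) Suppose that $v-\varphi$ has the local maximum $0$ at $z$, where $\varphi$ is a strict supersolution. Adding $|x-z|^4$ to $\varphi$ makes the maximum strict. By the divergence theorem, $\varphi$ is a weak supersolution near $z$. For small $t>0$, the pair $v$, $\varphi-t$ contradicts (W1).

(ii) Take balls $B\Subset B'\Subset D\cap U$. Let $H$ be the weak solution in $B$ with $H-v\in W_0^{1,p}(B)$. Then $H\le v$. The function
\[
 v^t(x)=\max_{y\in\overline{B'}}\Big(v(y)-\frac{|x-y|^2}{2t}\Big)
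\]
is semiconvex and tends to $v$ uniformly on $\overline B$ as $t\downarrow0$. For $x\in B$, a maximizer $y$ satisfies $|x-y|\le C\sqrt t$. Suppose that $v^t$ is twice differentiable at $x$. Its Taylor polynomial, translated to $y$ and increased by an arbitrarily small quadratic, touches $v$ from above up to a constant. Hence
\[
 \Delta_pv^t(x)+\nabla\ln a(y)\cdot A(\nabla v^t(x))\ge0.
\]
It follows that $\dv(aA(\nabla v^t))\ge-\omega(t)|\nabla v^t|^{p-1}$ a.e. in $B$, where $\omega(t)\to0$. The mollifications of $v^t$ have bounded gradients and Hessians at least $-I/t$, and both converge almost everywhere. By Fatou's lemma, the inequality therefore holds for distributions.

Fix $s>0$. For small $t$, the function $\phi=(v^t-H-s)_+$ has compact support in $B$. Testing with it and using \eqref{eq:mono} and Poincar\'e's inequality, we obtain
\[
 \|\nabla\phi\|_{L^p}^p\le C\omega(t)\big(\|\nabla\phi\|_{L^p}+\|\nabla H\|_{L^p}\big)^{p-1}\|\nabla\phi\|_{L^p}.
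\]
Thus $\phi\to0$ as $t\to0$, which means $v\le H+s$. Since $s$ is arbitrary, $v=H$ in $B$.
\end{proof}

\subsection{Sources on the edge of a cone}

The following situation will arise after blow-up. In this subsection $a=1$.

\begin{lemma}\label{le:cone}
Let the epigraph $D$ be a cone with vertex $0$, and let $\Pi$ be a linear subspace with $D+\Pi=D$. Let $V$ be a weak supersolution on $\bD\cap U$ whose source $\nu$ is supported in $\Pi$. Assume the following.
\begin{itemize}
\item[(T)] If $\varphi\in C^2$, $x\in\bD\cap U$, $\Delta_p\varphi(x)<0$ and $\nabla\varphi(x)\in\Pi-(0,\infty)e_d$, then $V-\varphi$ has no local maximum at $x$.
\end{itemize}
Then $\nu=0$.
\end{lemma}

\begin{proof}
Suppose that $\nu\ne0$. After a translation along $\Pi$ and a dilation, we may assume that $0\in\supp\nu$ and $U=B_3$. Write $x=(y,z)\in\Pi^\perp\times\Pi$, $D=K\times\Pi$ and $m=\dim\Pi^\perp$. Since $\Pi\subset\partial D$ and $e_d\in D$, the projection of $e_d$ onto $\Pi^\perp$ is nonzero; let $e$ be its direction. Then $K$ is a cone and a Lipschitz epigraph in the direction $e$. In (T) we may replace $e_d$ by $e$.

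\emph{The case $m=1$.} Here $D$ is a half-space. The even extension of $V$ is a weak supersolution in $B_3$ with source $2\nu$. By Lemma \ref{le:interior}, it suffices to show that it is a viscosity subsolution at each $x_0\in\Pi\cap B_3$. Suppose that $V-\varphi$ has a strict local maximum at $x_0$ and that $\Delta_p\varphi(x_0)<0$. If $e\cdot\nabla\varphi(x_0)\ne0$, then $\varphi$ or its mirror image violates (T). Otherwise replace $\varphi$ by its even part. This preserves the strict maximum, $\nabla\varphi(x_0)$ and $\Delta_p\varphi(x_0)$. For small $t>0$, the function $V-(\varphi-t\,e\cdot x)$ has a local maximum relative to $\bD$ close to $x_0$. If this point lies on $\Pi$, it contradicts (T). If not, it contradicts Lemma \ref{le:interior}(i).

From now on $m\ge2$. Put $\gamma=(p-m)/(p-1)\in(0,1)$. We show that $V$ is touched from above by a function that resembles $-|y|^\gamma$ at suitable small scales.

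\emph{Step 1: a comparison function.} Let $\pi$ be Lebesgue measure on $\Pi$, or the Dirac mass if $\Pi=\{0\}$. For $s\ge0$, let $H_s$ minimize
\[
 \frac1p\int_{D\cap B_1}|\nabla H|^pdx-s\int_{B_1}H\,d\pi
\]
among $H\in W^{1,p}(D\cap B_2)$ with $H=V$ outside $B_1$. Its source on $\bD\cap B_1$ is $s\pi$. Testing with $H_s-H_0$ and using \eqref{eq:mono} and \eqref{eq:morrey} shows that $H_s\to H_0$ uniformly as $s\to0$. Also $H_0\le V$, and $H_0\not\equiv V$ because $\nu(B_1)>0$. We can therefore fix $s>0$ and $t\in(0,1/4)$ such that the maximum of $V-H_s$ over $\overline B_{1-2t}$ exceeds its maximum over $\partial B_{1-2t}$. Define
\[
 W(x)=\min\{H_s(x+h)+\Lambda|h|:h\in\Pi,\ |h|\le t\},\qquad x\in\bD\cap B_{1-t}.
\]
By (W2) and (W4), the source of $W$ is at least $s\pi$. For large $\Lambda$ the minimum is attained at $|h|<t/2$, so $W$ is $\Lambda$-Lipschitz in $z$. Moreover, $W\to H_s$ uniformly as $\Lambda\to\infty$. Fix $\Lambda$ so large that, in addition, the maximum of $V-W$ over $\overline B_{1-2t}$ is not attained on the sphere. By (W1), applied in $B_{1-2t}\setminus\Pi$, it is attained at a point of $\Pi$. Translating this point to the origin and subtracting constants, we arrive at
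\begin{equation}\label{eq:touch}
 V\le W\ \text{ near }0,\qquad V(0)=W(0)=0.
\end{equation}

\emph{Step 2: $|W(x)|\le C|x|^\gamma$ near $0$.} Fix $\beta\in(\gamma,1)$ and let $\Phi(x)=g(|y|)+|x|$, where $g(r)=r^\gamma-r^\beta$. For small $|y|>0$, the direction of $\nabla\Phi$ differs from $y/|y|$ by $O(|y|^{1-\gamma})$. The Hessians of the two summands are $O(|y|^{\gamma-2})$ and $O(|y|^{-1})$. Hence
\begin{align*}
 \Delta\Phi+(p-2)\Delta_\infty\Phi&=(p-1)g''(|y|)+\frac{m-1}{|y|}g'(|y|)+O(|y|^{-1})\\
 &=-(p-1)\beta(\beta-\gamma)|y|^{\beta-2}+O(|y|^{-1})<0
\end{align*}
in $B_{r_0}\setminus\Pi$, for a small $r_0$. Almost everywhere on $\partial D$ we have $x\cdot\vn=y\cdot\vn=0$, so $\nabla\Phi\cdot\vn=0$. Thus $\Phi$ is a weak supersolution on $\bD\cap(B_{r_0}\setminus\Pi)$. Since $\Phi\ge|x|$ and $W$ is Lipschitz on $\Pi$, we have $W\ge-C\Phi$ on $\Pi\cap B_{r_0}$ and on $\partial B_{r_0}$. By (W1), $W\ge-C\Phi\ge-C|x|^\gamma$ in $B_{r_0}$. The upper bound follows by applying (W3) to $W+C'r^\gamma$, with $C'$ large and $r$ small, and using $W(0)=0$.

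\emph{Step 3: a radial blow-up.} A \emph{tangent} of $W$ is a locally uniform limit of $r^{-\gamma}W(r\,\cdot)$ along a sequence $r\to0$. Tangents exist by Step 2 and (W4). A diagonal argument shows that a tangent of a tangent of $W$ is a tangent of $W$.

The rescaling replaces a source $\nu'$ by $r^{m-d}\nu'(r\,\cdot)$, which leaves $\pi$ unchanged. It multiplies the Lipschitz constant in $z$ by $r^{1-\gamma}$. A tangent $W_1$ of $W$ is therefore independent of $z$. As a function on $\overline K\subset\R^m$, it has a source $\nu_1\ge s\delta_0$ and satisfies $|W_1|\le C|y|^\gamma$. In $\R^m$ the rescaled sources are $\nu_1(r\,\cdot)$. Hence a tangent $W_2$ of $W_1$ has source $b\delta_0$, where $b=\nu_1(\{0\})>0$.

By convexity, $W_2$ minimizes $\frac1p\int_K|\nabla H|^p-bH(0)$ under compactly supported perturbations. Let $\zeta$ be Lipschitz with compact support in $[0,\infty)$. For small $|t|$, the map $y\mapsto y+t\zeta(|y|)y$ is a bi-Lipschitz map of $K$ onto itself that fixes $0$. Differentiating the energy at $t=0$ gives the Pohozaev identity
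\[
 \int_K\Big(\big[(m-p)\zeta(r)-(p-1)r\zeta'(r)\big]|\nabla W_2|^p+p\,r\zeta'(r)|\nabla W_2|^{p-2}|\nabla_TW_2|^2\Big)dy=0.
\]
Here $r=|y|$, and $\nabla_T$ is the component of the gradient orthogonal to $y$. Take $\zeta(r)=\max\{r,r_1\}^{-\gamma}$ for $r\le1$ and $\zeta(r)=(2-r)_+$ for $r\ge1$. The square bracket is negative for $r<r_1$ and vanishes for $r_1<r<1$. The integral over $r>1$ does not depend on $r_1$. Letting $r_1\to0$, we obtain
\[
 \int_{K\cap B_1}|y|^{-\gamma}|\nabla_TW_2|^pdy<\infty.
\]
The corresponding integral of $r^{-\gamma}W_2(r\,\cdot)$ over $K\cap B_R$ equals that of $W_2$ over $K\cap B_{rR}$, and so tends to zero with $r$. Thus a tangent $W_3$ of $W_2$ satisfies $\nabla_TW_3=0$. The set $K\cap\partial B_1$ is connected, since the paths $(y+te)/|y+te|$, $t\ge0$, lead to $e$ within it. So $W_3$ is radial. It has source $b\delta_0$ and vanishes at $0$, and the radial equation gives $W_3=-b'|y|^\gamma$ with $b'>0$.

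\emph{Step 4: conclusion.} Let $\varphi(y,z)=-e\cdot y-d\,(e\cdot y)^2+|z|^2$. At the origin,
\[
 \nabla\varphi=-e,\qquad\Delta_p\varphi=-2d(p-1)+2(d-m)<0.
\]
Fix $t>0$ so small that $\Delta_p\varphi<0$ and $\nabla\varphi\in\Pi-(0,\infty)e$ in $B_t$, and that $\varphi>-b'|y|^\gamma$ on $\partial B_t$. The last requirement can be met because $\gamma<1$. By \eqref{eq:touch} and Step 3, there is a small $r$ for which $r^{-\gamma}V(r\,\cdot)-\varphi$ is negative on $\bD\cap\partial B_t$. This function vanishes at $0$, so it has a local maximum in $\bD\cap B_t$. Scaling back contradicts (T).
\end{proof}

\subsection{Proof of Theorem \ref{th:comparison}}

Let $a=\rho^2$. In the next lemma and proposition, $v\in W^{1,p}(\Omega)$ is both a weak supersolution and a viscosity subsolution on $\bO\setminus\cO$. By Lemma \ref{le:interior}, its source $\nu$ is carried by $\partial\Omega$. Fix a ball $B^0$ centered on $\partial\Omega$ such that the concentric ball $2B^0$ contains no label and $\Omega$ coincides with an epigraph in $2B^0$.

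\begin{lemma}\label{le:small}
For every $\kappa>0$ there is $\delta=\delta(\kappa)>0$ with the following property. If $z\in\partial\Omega\cap B^0$, $0<r\le\delta$ and
\begin{equation}\label{eq:dens}
 \nu\big(B(z,2r)\setminus S_{\delta,r/\delta}\big)\le\delta\,\nu(B(z,2r)),
\end{equation}
then
\begin{equation}\label{eq:small}
 \nu(B(z,r))\le\kappa\,r^{d-p}\big(\osc_{B(z,3r)}v\big)^{p-1}.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $z_i$ and $r_i\le\delta_i\to0$ for which \eqref{eq:dens} holds and \eqref{eq:small} fails. In particular the oscillations are positive. Put
\[
 V_i(x)=\frac{v(z_i+r_ix)-v(z_i)}{\osc_{B(z_i,3r_i)}v},\qquad a_i(x)=\frac{a(z_i+r_ix)}{a(z_i)}.
\]
Let $D_i$ be the rescaled epigraphs and $\vn_i$ their normals. Then $a_i\to1$ in $C^1(\overline B_3)$ and $|V_i|\le1$ in $B_3$. The source $\nu_i$ of $V_i$ satisfies $\nu_i(B_1)\ge\kappa/a(z_i)$. By (W4), a subsequence converges to a weak supersolution $V$ on $\bD\cap B_3$ whose source satisfies $\nu_\infty(\overline B_1)>0$.

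Let $X=B_2\cap\supp\nu_\infty$. The masses $\nu_i(B_2)$ are bounded. By \eqref{eq:dens}, every $q\in X$ is thus a limit of points $q_i$ with $z_i+r_iq_i\in S_{\delta_i,r_i/\delta_i}$. Consequently, for every $R$,
\begin{equation}\label{eq:normals}
 \|\vn_i(x)\cdot(x-q)\|_{L^\infty(\partial D_i\cap B_R)}\to0.
\end{equation}
Let $\Pi$ be the linear span of $X-X$. Taking differences in \eqref{eq:normals}, we find that $\vn_i\cdot\xi\to0$ in the same sense for every $\xi\in\Pi$. Since $\nabla\chi_{D_i}=-\vn_i\,\mathcal H^{d-1}|_{\partial D_i}$, the limit satisfies $(x-q)\cdot\nabla\chi_D=0$ and $\xi\cdot\nabla\chi_D=0$. Hence, for a fixed $q\in X$, the set $D$ is a cone with vertex $q$, $D+\Pi=D$, and $X\subset q+\Pi$.

We check (T) in $B_2$. Suppose that $V-\varphi$ has a local maximum at $x$, which we may take to be strict. Suppose also that $\Delta_p\varphi(x)<0$ and $\nabla\varphi(x)\in\Pi-te_d$ with $t>0$. Then $V_i-\varphi$ has a local maximum at points $y_i\in\bD_i$ with $y_i\to x$. For large $i$,
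\[
 \dv(a_iA(\nabla\varphi))(y_i)<0,\qquad \nabla\varphi(y_i)\cdot\vn_i\ge tc_0/2\quad\text{a.e. on }\partial D_i\cap B_3.
\]
This is impossible, because $V_i$ is a viscosity subsolution. Lemma \ref{le:cone}, with origin $q$, now gives $\nu_\infty(B_2)=0$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:key}
If $\partial\Omega$ is semismooth, then $\nu=0$.
\end{proposition}

\begin{proof}
It suffices to exclude $\nu(B^0)>0$. In this proof, $C$ and $\Lambda\ge2$ depend only on $d,p,\rho,c_0$. The constant $C'$ may also depend on $v$ and on the ball $B$ chosen below, but not on $r$. Let $\kappa_0>0$ be a small number, to be fixed in terms of $C$ and $\Lambda$, and put $\delta_0=\delta(\kappa_0)$.

Suppose that $B^0\cap\supp\nu$ is nonempty. It is locally compact and is covered by the closed sets $S_{\delta_0,1/l}$, $l\in\mathbb N$. By Baire's theorem there are $l$ and a ball $B$, centered in $\supp\nu$, with $3B\subset B^0$ and $3B\cap\supp\nu\subset S_{\delta_0,1/l}$. For $z\in2B\cap\partial\Omega$ and all $r$ below a fixed threshold, the left side of \eqref{eq:dens} with $\delta=\delta_0$ is zero. So \eqref{eq:small} holds there with $\kappa=\kappa_0$.

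\emph{Step 1: the energy in a boundary strip.} Choose $\zeta\in C_c^\infty(2B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B$. Put
\[
 T_r=\{(x',t):\psi(x')<t<\psi(x')+r\},\qquad E(r)=\int_{T_r}\zeta|\nabla v|^pdx,\qquad v_r=v(\cdot+re_d).
\]
We test \eqref{eq:weak} with $\zeta(v_r-v)$. Convexity gives $pA(\nabla v)\cdot\nabla(v_r-v)\le|\nabla v_r|^p-|\nabla v|^p$. The term containing $\nabla\zeta$ is at most $C'r$, since $\|v_r-v\|_{L^p(\Omega\cap2B)}\le r\|\nabla v\|_{L^p(\Omega)}$. A change of variables and the Lipschitz continuity of $a\zeta$ then yield
\[
 \int\zeta(v_r-v)d\nu\le\frac1p\int_\Omega a\zeta\big(|\nabla v_r|^p-|\nabla v|^p\big)dx+C'r
 \le-\frac1p\int_{T_r}a\zeta|\nabla v|^pdx+C'r.
\]
Thus $E(r)\le C\int\zeta|v_r-v|d\nu+C'r$.

Let $\{z_j\}$ be a maximal $r$-separated subset of $2B\cap\partial\Omega$. The balls $B(z_j,r)$ cover this set, and on each of them $|v_r-v|\le\osc_{B(z_j,3r)}v$. The sets $\Omega\cap B(z_j,Cr)$ have bounded overlap and lie in $T_{\Lambda r}$. By \eqref{eq:small} and \eqref{eq:morrey},
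\begin{align*}
 \int\zeta|v_r-v|d\nu&\le\kappa_0\sum_j\Big(\sup_{B(z_j,r)}\zeta\Big)r^{d-p}\big(\osc_{B(z_j,3r)}v\big)^p\\
 &\le C\kappa_0\sum_j\int_{\Omega\cap B(z_j,Cr)}(\zeta+C'r)|\nabla v|^pdx\le C\kappa_0E(\Lambda r)+C'r.
\end{align*}
Hence $E(r)\le C\kappa_0E(\Lambda r)+C'r$. Fix $\kappa_0$ so that $C\kappa_0\Lambda\le1/2$. Then
\[
 \frac{E(r)}r\le\frac12\,\frac{E(\Lambda r)}{\Lambda r}+C'
\]
for small $r$, and iteration gives
\begin{equation}\label{eq:rellich}
 E(r)\le C'r.
\end{equation}

\emph{Step 2: the source vanishes.} Let $\kappa>0$ be arbitrary. Let $X_r$ be the set of $z\in\frac12B\cap\partial\Omega$ at which \eqref{eq:small} holds with this $\kappa$. A maximal $r$-separated subset $\{z_j\}$ of $X_r$ has at most $C'r^{1-d}$ points. By H\"older's inequality, \eqref{eq:morrey} and \eqref{eq:rellich}, for small $r$,
\[
 \nu(X_r)\le\kappa\sum_jr^{d-1}\Big(\frac{\osc_{B(z_j,3r)}v}r\Big)^{p-1}
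 \le C'\kappa\Big(\frac{E(\Lambda r)}r\Big)^{(p-1)/p}\le C'\kappa,
\]
with $C'$ independent of $\kappa$.

Let $\delta=\delta(\kappa)$. By semismoothness and the Besicovitch density theorem \cite[Corollary 2.14]{mattila}, for $\nu$-a.e. $z$ there is $l$ such that
\[
 \lim_{r\to0}\frac{\nu(B(z,r)\setminus S_{\delta,1/l})}{\nu(B(z,r))}=0.
\]
At such a point \eqref{eq:dens} holds for all small $r$. By Lemma \ref{le:small}, $\nu$-a.e. point of $\frac12B$ therefore belongs to $X_r$ for all small $r$. Fatou's lemma gives $\nu(\frac12B)\le C'\kappa$. Since $\kappa$ is arbitrary, $\nu(\frac12B)=0$. But $B$ is centered in $\supp\nu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comparison}]
The functions $\pm u$ are weak solutions on $\bO\setminus\cO$, so $u$ is a viscosity solution by Lemma \ref{le:interior}(i). Fix $t>0$ and consider the closed convex set
\[
 \{v\in W^{1,p}(\Omega):v\ge w_1\text{ on }\bO,\ v=f+t\text{ on }\cO\}.
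\]
It is nonempty, because $w_1$ is bounded above and $w_1<f(z)+t$ near each $z\in\cO$. Let $v$ minimize $\int_\Omega\rho^2|\nabla v|^p$ over this set. Nonnegative variations show that $v$ is a weak supersolution on $\bO\setminus\cO$.

It is also a viscosity subsolution there. At a point where $v=w_1$, a local maximum of $v-\varphi$ is a local maximum of $w_1-\varphi$. Near a point where $v>w_1$, the lower semicontinuous function $v-w_1$ is bounded away from zero. Variations of both signs are then allowed, and Lemma \ref{le:interior}(i) applies.

By Proposition \ref{pr:key}, $v$ is a weak solution on $\bO\setminus\cO$. Now (W1) gives $w_1\le v\le u+2t$. Letting $t\to0$ yields $w_1\le u$. The same argument for $-w_2$ and $-f$ yields $u\le w_2$.
\end{proof}

\section{Discrete to continuum convergence}

We assume the hypotheses of Theorem \ref{th:main}, work on the event of Lemma \ref{le:sample}, and take $n$ large. The operator $L_n$ commutes with multiplication by real numbers and is unchanged when a constant is added to its argument. It is also monotone:
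\begin{equation}\label{eq:monotone}
 (w-\varphi)(x)=\max_{\Omega_n\cap B(x,(k+2)\varepsilon)}(w-\varphi)\quad\Longrightarrow\quad L_nw(x)\le L_n\varphi(x).
\end{equation}

\subsection{H\"older estimate at the labeled points}

\begin{lemma}\label{le:chain}
There is $\beta\in(0,1)$, independent of $n$, with the following property. If $x,y\in\Omega_n$, $|x-y|\le3k_0\varepsilon$, $L_nw(x)=0$ and $w\ge0$ on $\Omega_n\cap B(x,(k+1)\varepsilon)$, then
\begin{equation}\label{eq:chain}
 w(x)\ge\beta w(y).
\end{equation}
Moreover, \eqref{eq:disc} has a solution, and every solution satisfies $\min f\le u_n\le\max f$.
\end{lemma}

\begin{proof}
The equation $L_nw(x)=0$ says that $w(x)$ is a weighted average of the nonnegative numbers $\frac12(M^{k\varepsilon}w+M_{k\varepsilon}w)(x_j)$, with $x_j\in B(x,\varepsilon)$. Every $x_j\in B(y,k_0\varepsilon)$ takes part in this average and has $M^{k\varepsilon}w(x_j)\ge w(y)$. By Lemma \ref{le:sample}(a), these points carry a fixed fraction of the weight. This proves \eqref{eq:chain}.

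The same averaging, with the labels held fixed, maps $[\min f,\max f]^n$ continuously into itself. Brouwer's theorem gives a solution, as in \cite{sb}. Since $\Omega$ is connected, Lemma \ref{le:sample}(a) allows us to join any data point to $\cO$ by a chain of data points with steps at most $3k_0\varepsilon$. By \eqref{eq:chain}, a zero of $\max u_n-u_n$ propagates along the chain until it reaches a label. The same holds for $u_n-\min u_n$.
\end{proof}

\begin{proposition}\label{pr:holder}
Let $0<\alpha<\frac{p-d}{p-1}$. For large $n$, every solution of \eqref{eq:disc} satisfies
\[
 |u_n(x)-f(z)|\le C\big(|x-z|^\alpha+\varepsilon_n^\alpha\big),\qquad x\in\Omega_n,\ z\in\cO.
\]
\end{proposition}

\begin{proof}
Fix $z\in\cO$ and translate it to the origin. If $z\in\partial\Omega$, use coordinates in which $\Omega$ is an epigraph near $z$. Consider the tilted barrier
\[
 g(x)=(|x|-t\,e_d\cdot x)^\alpha.
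\]
For $t=0$ we have $\Delta g+(p-2)\Delta_\infty g=\alpha((p-1)\alpha-(p-d))|x|^{\alpha-2}<0$. By continuity on the unit sphere and homogeneity, this expression stays below $-c|x|^{\alpha-2}$ for some fixed $t\in(0,1/2)$. Hence there is $r_0>0$ such that $B_{2r_0}$ contains no other label and
\[
 L_pg(x)\le-c|\nabla g(x)|/|x|,\qquad0<|x|\le r_0.
\]
We decrease $r_0$ so that $B_{2r_0}\subset\Omega$ if $z\in\Omega$, and $z\in S_{tc_0/8,\,2r_0}$ if $z\in\partial\Omega$.

Let $\Lambda$ be large and let $x\in\Omega_n$ satisfy $\Lambda\varepsilon\le|x|\le r_0$. The gradient $\nabla g(x)$ is a positive multiple of $x/|x|-te_d$. For a.e. $y\in\partial\Omega\cap B(x,(k+2)\varepsilon)$,
\[
 \vn(y)\cdot\Big(\frac x{|x|}-te_d\Big)\ge tc_0-\frac{tc_0}8\frac{|y|}{|x|}-\frac{k+2}\Lambda\ge\frac{tc_0}2.
\]
So Lemma \ref{le:consistency} applies to $g/|\nabla g(x)|$, with $\theta=tc_0/4$ and $\ell$ a small fixed multiple of $|x|$. For a sufficiently large fixed $\Lambda$ and all large $n$, it gives
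\begin{equation}\label{eq:barrier}
 L_ng(x)\le\frac{|\nabla g(x)|}{|x|}\Big(-c+C\omega_n+\frac C\Lambda\Big)<0.
\end{equation}

Put $w=u_n-f(z)$ and $a_n=\max_{\Omega_n\cap B_{\Lambda\varepsilon}}w\ge0$. Choose $C_1>0$ such that $C_1g\ge\max f-\min f$ outside $B_{r_0}$. By \eqref{eq:monotone} and \eqref{eq:barrier}, the maximum of $w-C_1g$ over $\Omega_n$ is not attained where $\Lambda\varepsilon\le|x|\le r_0$. Together with Lemma \ref{le:chain}, this shows that
\begin{equation}\label{eq:outer}
 w\le a_n+C_1g\quad\text{on }\Omega_n.
\end{equation}

It remains to bound $a_n$. Since $\Omega$ is Lipschitz, any $x\in\Omega_n\cap B_{\Lambda\varepsilon}$ is joined to $z$ by a curve in $\bO$ of length at most $C\Lambda\varepsilon$. By Lemma \ref{le:sample}(a), it is then joined to $z$ by a chain of distinct data points with at most $J$ steps, each of length at most $3k_0\varepsilon$. Here $J$ is independent of $n$. By \eqref{eq:outer}, the function $a_n+C_2\varepsilon^\alpha-w$ is nonnegative on $\Omega_n\cap B_{(J+k+1)\varepsilon}$ for a suitable $C_2$. Its value at $z$ is at least $a_n$. Applying \eqref{eq:chain} along the chain gives
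\[
 a_n+C_2\varepsilon^\alpha-w(x)\ge\beta^Ja_n.
\]
Choosing $x$ with $w(x)=a_n$, we obtain $a_n\le\beta^{-J}C_2\varepsilon^\alpha$. With \eqref{eq:outer}, this is the upper bound. The lower bound follows by considering $-u_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Solutions $u_n$ exist and are uniformly bounded by Lemma \ref{le:chain}. By Lemma \ref{le:sample}(a), the sets $\Omega_n$ become dense in $\bO$. We may therefore define
\[
 \overline u(x)=\limsup_{\substack{n\to\infty\\ \Omega_n\ni y\to x}}u_n(y),\qquad
 \underline u(x)=\liminf_{\substack{n\to\infty\\ \Omega_n\ni y\to x}}u_n(y),\qquad x\in\bO.
\]
These functions are upper and lower semicontinuous, respectively. By Proposition \ref{pr:holder}, both equal $f$ on $\cO$.

We claim that $\overline u$ is a viscosity subsolution on $\bO\setminus\cO$. Suppose that $\overline u-\varphi$ has a local maximum at $z\notin\cO$, where $\varphi$ is a strict supersolution. Replace $\varphi$ by its second-order Taylor polynomial at $z$ plus a small positive multiple of $|x-z|^2$. It remains a strict supersolution at $z$, and the maximum becomes strict. For a small fixed $r$ and along a subsequence, $u_n-\varphi$ then attains its maximum over $\Omega_n\cap\overline B(z,r)$ at points $y_n\to z$.

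For large $n$, the point $y_n$ is unlabeled, and Lemma \ref{le:consistency} applies at $y_n$ to $\varphi/|\nabla\varphi(y_n)|$ with fixed $\theta$ and $\ell$. With \eqref{eq:monotone}, we obtain
\[
 0=L_nu_n(y_n)\le L_n\varphi(y_n)\le L_p\varphi(z)+o(1).
\]
This contradicts $L_p\varphi(z)<0$ and proves the claim. Applied to $-u_n$, the same argument shows that $\underline u$ is a viscosity supersolution.

Theorem \ref{th:comparison} gives $\overline u\le u\le\underline u$, so the three functions coincide. If $\max_{\Omega_n}|u_n-u|$ did not tend to zero, a subsequence of maximum points would converge to a point of $\bO$ where $\overline u>u$ or $\underline u<u$. This completes the proof. \qed

\section{Conclusion}

For $p>d$, the solutions of the hypergraph $p$-Laplacian equation converge to the variational solution of the weighted Neumann problem in every Lipschitz domain with semismooth boundary, provided $(\ln n/n)^{1/(d+2)}\ll\varepsilon_n\ll1$. In particular, corners and edges produce no additional flux in the limit. Two questions are not settled here. The first is whether convergence holds in every Lipschitz domain; Remark \ref{re:counter} shows that Proposition \ref{pr:key} does not extend that far. The second is whether $\varepsilon_n$ can be taken closer to the connectivity scale $(\ln n/n)^{1/d}$. Condition \eqref{eq:scale} comes from pointwise consistency, and we do not claim that it is necessary for convergence.

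\end{document}
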